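# Noisy gradient flow learns every target with one or two parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yarotsky showed that a two-parameter model trained by gradient flow can learn a $d$-dimensional target with probability close to 1 under a known prior, but that no model with fewer than $d$ parameters learns an open set of targets. We show that this obstruction disappears when the flow is perturbed by white noise of any constant strength. For targets in a separable Hilbert space, we construct a smooth Lipschitz two-parameter model whose expected loss tends to zero for every target, every initialization and every noise level, without annealing. In $\mathbb R^d$ the model is a short elementary formula, with expected loss at most $(\ln t)^{-1+o(1)}$. If the noise level is known in advance, one parameter suffices. In the opposite direction, with any number of parameters, almost sure convergence is possible for at most one target, and a Lipschitz model attains expected loss $o(\ln^{-2}t)$ on at most countably many targets.

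## 1 Introduction

A few real numbers can encode an object of very high dimension. Space-filling curves (Peano, 1890) and fixed-size universal formulas (Boshernitzan, 1986; Maiorov and Pinkus, 1999; Yarotsky, 2021) are the standard examples. It is less clear whether such an encoding can be found by descending a loss function. For gradient flow (GF) with the square loss, the strongest positive result we know is the following.

**Theorem 1** (Yarotsky, 2024, Theorem 6). *Given a Borel probability measure $\mu$ on $\mathbb R^d$ and $\epsilon>0$, there is a smooth model $\Phi:\mathbb R^2\to\mathbb R^d$ for which GF started at the origin drives the loss to zero on a set of targets of measure greater than $1-\epsilon$.*

Here the model is tailored to $\mu$ and $\epsilon$, the initial point is fixed, and $d$ is finite. The same paper proves that the exceptional set cannot be removed. With $W<d$ parameters, GF fails somewhere on every topological $W$-sphere of targets. Under a nondegeneracy condition it fails on a whole ball, and for $W=1$ it fails almost everywhere.

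These obstructions concern the exact flow. The usual remedy for local minima is noise, but noise also keeps the parameters from settling. At a fixed temperature, a confined Langevin diffusion approaches a Gibbs distribution with positive mean loss. Guarantees at fixed temperature therefore typically include an error floor (Raginsky et al., 2017; see Tsipory et al., 2026, for recent work on deep networks). Exact convergence is obtained by simulated annealing, in which the temperature is lowered to zero (Chiang et al., 1987; Holley et al., 1989; Fournier and Tardif, 2020; Wang and Zhu, 2026). These works take the loss as given. If we are free to design the model, we can ask:

> *Can a model with few parameters learn every target under noise of constant strength?*

We know of no earlier example of this, even with $W\ge d$.

**Our contribution** is an affirmative answer, together with limits on how far it can be strengthened.

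1. One two-parameter model learns every target in a separable Hilbert space, from every initial point and at every positive temperature (Theorem 4). If the model may depend on the temperature, one parameter is enough (Theorem 5).
2. For targets in $\mathbb R^d$, the two-parameter model can be an explicit elementary function, with expected loss $O((\ln\ln t)^5/\ln t)$ (Theorem 7).
3. The convergence in these theorems is in expectation, and it is slow. Additional parameters cannot remove either feature:
   - (a) For all targets but one, learning forces the loss to have arbitrarily high spikes almost surely (Theorem 2).
   - (b) For a Lipschitz model, the expected loss is $o(\ln^{-2}t)$ for at most countably many targets (Theorem 3).

Section 2 fixes the setting and Section 3 proves the negative results. Section 4 presents the models, Section 5 gives the elementary formula, and Section 6 lists what remains open. The two longer proofs are in the appendices named in the statements.

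## 2 The setting

Let $\mathcal H$ be a real separable Hilbert space of dimension $2\le d\le\infty$. A *model* with $W<\infty$ parameters is a $C^\infty$ map $\Phi:\mathbb R^W\to\mathcal H$. For a target $f\in\mathcal H$ and a *temperature* $T>0$, we train it by

$$dw(t)=-\nabla L_f(w(t))\,dt+\sqrt{2T}\,dB(t),\qquad L_f(w)=\tfrac12\|f-\Phi(w)\|^2,\tag{1}$$

where $B$ is a standard Brownian motion. The set of *learnable* targets is

$$F_{\Phi,T}=\{f\in\mathcal H:\ \mathbb E L_f(w(t))\to0\text{ as }t\to\infty\}.$$

For $T=0$ and $w(0)=0$ this is the definition of Yarotsky (2024), since the loss is then monotone.

Associated with (1) are the Gibbs measure and the Dirichlet form

$$dm=e^{-L_f/T}dw,\qquad \mathcal E(\phi)=T\int|\nabla\phi|^2\,dm .$$

We write $\|\cdot\|_m$ for the norm of $L^2(m)$ and use four standard facts.

- **(S1)** Since $m$ is dominated by Lebesgue measure, solutions of (1) do not explode (Grigor'yan, 2009, Theorem 11.8). The transition semigroup is $P_t=e^{-tA}$, where $A\ge0$ is the self-adjoint operator in $L^2(m)$ defined by the closure of $\mathcal E$ from $C_c^\infty$.
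- **(S2)** For each compact set there is $C$ such that $P_tF(y)\le CP_{t+1}F(y')$ for all $y,y'$ in the set, all $t\ge1$ and all measurable $F\ge0$. This is the local parabolic Harnack inequality (Moser, 1964). Hence $F_{\Phi,T}$ and the rates below are the same for all compactly supported initial laws.
- **(S3)** If $L_f$ in (1) is replaced by a bounded smooth function, there is $c>0$ such that the time-$t$ transition density from $y$ to $y'$ is at least $ct^{-W/2}$ whenever $|y-y'|^2\le4t$ (Aronson, 1967; Saloff-Coste, 1992).
- **(S4)** Let $\tau$ be the hitting time of a compact set, and let $\eta$ be a compactly supported Lipschitz function with $\eta\ge1$ on that set. Then $y\mapsto\mathbb E_ye^{-\tau/t}$ has squared $L^2(m)$-norm at most $\|\eta\|_m^2+t\mathcal E(\eta)$ (Fukushima et al., 2011, Theorems 2.1.5 and 4.2.5).

**Example.** Let $W=d<\infty$ and $\Phi(w)=w$. At $T=0$ this model learns everything. At $T>0$ its expected loss tends to $dT/2$, so it learns nothing. More generally, a nonconstant model can learn $f$ only if $m$ is infinite, since otherwise the law of $w(t)$ converges to the normalized Gibbs measure.

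## 3 General impossibility results at positive temperature

We first explain why learnability is defined through the expected loss.

**Theorem 2.** *Let $\Phi$ be any model. For all targets $f$ with at most one exception, the following holds at every $T>0$.*

*(a) The probability that $\Phi(w(t))\to f$ is zero.*

*(b) If $f\in F_{\Phi,T}$, then $\limsup_{t\to\infty}L_f(w(t))=\infty$ almost surely.*

*In particular, a model with bounded image learns at most one target.*

*Proof.* Put $S_\epsilon=\{w:\|\Phi(w)-f\|>\epsilon\}$. Call $f$ exceptional if, for every $\epsilon>0$, the volume of $S_\epsilon\cap\{|w|\le r\}$ is $o(r^W)$. There is at most one such $f$.

Suppose that (a) or (b) fails. Then for some $K$ the following event $E$ has positive probability. In case (b) it is $\{\sup_tL_f(w(t))<K\}$, and in case (a) it is the intersection of this event with $\{\Phi(w(t))\to f\}$. By the Markov property, $\mathbb P(E\mid\mathcal F_t)\le\mathbb P_{w(t)}(E)$. The left side tends to 1 almost surely on $E$. So for each $\delta>0$ there is a point $y$ with $\mathbb P_y(E)>1-\delta$. Moreover, $\mathbb P_y(E,\ w(t)\in S_\epsilon)\to0$, by dominated convergence in case (a) and by (S2) in case (b).

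Let $\widetilde w$ solve (1) with $L_f$ replaced by a bounded smooth function equal to $L_f$ on $\{L_f<K+1\}$. On $E$ we have $\widetilde w=w$, so $\limsup_t\mathbb P_y(\widetilde w(t)\in S_\epsilon)\le\delta$. By (S3), for $r\ge|y|$,

$$\mathbb P_y(\widetilde w(r^2)\in S_\epsilon)\ge c\,r^{-W}\operatorname{vol}(S_\epsilon\cap\{|w|\le r\}),$$

with $c$ independent of $y$. As $\delta$ is arbitrary, $f$ is exceptional. ∎

The next theorem limits the speed of learning. Up to time $t$, the process sees only outputs of norm $O(\sqrt{\ln t})$ and produces only $O(\ln t)$ entropy. Together these facts prevent it from resolving targets much closer than $1/\ln t$. The proof adapts the entropy method for comparing Markov processes (Benjamini et al., 2015; Bogachev et al., 2016). The general idea that entropy production limits learning appears in Goldt and Seifert (2017).

**Theorem 3.** *Let $\Phi$ be a globally Lipschitz model and $T>0$. Then $\mathbb EL_f(w(t))=o(\ln^{-2}t)$ for at most countably many targets $f$.*

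*Proof.* It suffices to consider targets with $\|f\|\le r_0$. Constants and $o(1)$ terms are uniform over this ball. By (S2) we may give $w(0)$ a smooth density $p_0$ supported in the unit ball. Let $\xi$ be an independent standard exponential variable, and let $\pi_{f,t}$ be the law of $w(t\xi)$. We claim that, with $C$ independent of $\kappa\in(0,1]$,

$$\|f-g\|\le\kappa/\ln t\quad\Longrightarrow\quad\|\pi_{f,t}-\pi_{g,t}\|_{TV}\le C\kappa+o(1).\tag{2}$$

*Localization.* Put $\rho=\sqrt{(4W+4)T\ln t}$ and $\Omega=\{|w|<t^2,\ \|\Phi(w)\|<\rho\}$. In $\Omega$ the drift is $O(\rho)$. So the probability of leaving $\Omega$ through $|w|=t^2$ before time $t\xi$ is $o(1)$.

The function $\eta=\min\{1,(\|\Phi\|-\rho+1)_+,(t^2+1-|w|)_+\}$ equals 1 on $\{|w|\le t^2,\ \|\Phi\|\ge\rho\}$, and

$$\|\eta\|_m^2+t\mathcal E(\eta)\le Ct^{2W+1}e^{-(\rho-1-r_0)^2/(2T)}=o(1).$$

By (S4), the probability of hitting that set before time $t\xi$ is also $o(1)$.

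Choose a smooth cutoff $0\le\chi\le1$ equal to 1 on $\Omega$ and supported in $\{|w|<t^2+1,\ \|\Phi\|<\rho+1\}$. At a cost of $o(1)$ in (2), we replace the two processes by diffusions on a torus of side $4t^2$ with potentials $\chi L_f$ and $\chi L_g$. Their Gibbs densities $a=e^{-\chi L_f/T}$ and $b=e^{-\chi L_g/T}$ are at most 1 and satisfy

$$|b-a|\le\delta a,\qquad \delta=C\kappa/\sqrt{\ln t}.$$

Their laws at time $t\xi$ have densities $au$ and $bv$, where $u,v$ are the smooth positive solutions of

$$au-tT\,\nabla\!\cdot(a\nabla u)=p_0,\qquad bv-tT\,\nabla\!\cdot(b\nabla v)=p_0 .\tag{3}$$

*Comparison.* The maximum principle gives $v\le C$. Testing the second equation with $\ln v$ and applying Jensen's inequality, we get

$$tT\int b\frac{|\nabla v|^2}{v}=\int p_0\ln v+\int bv\ln\frac1v\le C+\ln\int b\le C\ln t.\tag{4}$$

Let $\psi=(u-v)/(u+v)$. Test the equations (3) with $2\psi-\psi^2$ and $-2\psi-\psi^2$, respectively, and add them. The right sides sum to $-2\int p_0\psi^2\le0$. Since $(1-\psi)\nabla u-(1+\psi)\nabla v=(u+v)\nabla\psi$, the result is

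$$\int a(u+v)\big(\psi^2+2tT|\nabla\psi|^2\big)\le\int(b-a)\big[v(2\psi+\psi^2)+2tT(1+\psi)\nabla v\cdot\nabla\psi\big].$$

The right side is at most

$$3\delta\int av+2tT\int av|\nabla\psi|^2+2tT\delta^2\int a\frac{|\nabla v|^2}{v}.$$

The middle term is absorbed on the left. Then (4) gives $\int a(u+v)\psi^2\le C(\delta+\delta^2\ln t)$. Finally, $\int|au-bv|\le\int a(u+v)|\psi|+\delta\int av$, and Cauchy–Schwarz yields (2).

*Conclusion.* Fix $\kappa$ with $C\kappa<1/4$ in (2). Let $G_N$ consist of the targets such that

$$\mathbb P\big(\|\Phi(w(t\xi))-f\|\ge\kappa/(2\ln t)\big)\le\tfrac14\quad\text{for all }t\ge N.$$

Every target with expected loss $o(\ln^{-2}t)$ lies in some $G_N$, by Markov's inequality on the event $\xi\ge t^{-1/2}$. If distinct $f,g\in G_N$ are sufficiently close, take $t=\exp(\kappa/\|f-g\|)$. Then $\|\pi_{f,t}-\pi_{g,t}\|_{TV}\ge1/2$, contradicting (2). Thus each $G_N$ is uniformly discrete, and hence countable. ∎

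## 4 Guaranteed learning with one or two parameters

Our main results show that, despite these limits, no target needs to be excluded.

**Theorem 4.** *There is a globally Lipschitz model $\Phi:\mathbb R^2\to\mathcal H$ such that $F_{\Phi,T}=\mathcal H$ for every $T>0$.*

**Theorem 5** (Appendix C). *For every $T>0$ there is a globally Lipschitz model $\Phi:\mathbb R\to\mathcal H$ such that $F_{\Phi,T}=\mathcal H$.*

**Example.** Take $\mathcal H=L^2([0,1]^n)$. Theorem 4 gives one family of functions, indexed by two numbers, whose noisy training on the population loss converges in mean square to any square-integrable target. Neither a prior nor the noise level has to be known.

The two-parameter model is built from a curve $q:[2,\infty)\to\mathcal H$ of candidate answers and a curve $\omega:\mathbb R\to\mathcal H$ of unit vectors. Set

$$\lambda=2+\tfrac18\ln(1+|w|^2),\qquad z=\frac{w}{(1+|w|^2)^{1/4}},\qquad x=e^{\lambda}(\cos z_1+\cos z_2-1),$$

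and define

$$\Phi(w)=q(\lambda)+R(\lambda)\,\sigma(x)\,\omega(\lambda x),\qquad R(\lambda)=\sqrt{\lambda\ln\lambda},\qquad\sigma(x)=\frac1{1+(e^x-1)^2}.\tag{5}$$

We require the curves to be smooth and to satisfy, for some $C$ and $k\ge0$,

$$\|\omega\|\equiv1,\qquad\|\omega'\|\le C,\qquad\|q(\lambda)\|\le C\ln\lambda,\qquad\|q'(\lambda)\|\le C\lambda^k.\tag{6}$$

Since $|\nabla\lambda|=O(e^{-4\lambda})$, $|x|=O(e^\lambda)$ and $|\nabla x|=O(e^{-\lambda})$, the model is then globally Lipschitz.

The idea is as follows. In the coordinates $z$, the loss landscape is a plateau with one crater in each cell of a square lattice. On the plateau ($x\ll0$) the output has norm about $R/2$, which makes its total Gibbs mass finite. On the floor of a crater ($x\gg0$) the output is essentially the candidate $q(\lambda)$. On the rim ($x\approx0$) the output sweeps the sphere of radius $R$ around this candidate.

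The point of that sphere farthest from $f$ is at distance $R+\|q-f\|$. So *the worse the candidate, the higher the rim*: an error $D$ delays the filling of a crater by a factor $e^{cRD/T}$. At any given time, good craters have been filled to a much larger distance from the origin than bad ones, and they hold almost all of the accessible area. The effective temperature $T/R$ tends to zero although $T$ is constant.

This behaviour is related to aging in trap models (Bouchaud, 1992) and to diffusion with non-normalizable Gibbs measures (Aghion et al., 2019). The precise statement is the following.

**Proposition 6** (Appendix B). *Assume (6), fix $f\in\mathcal H$, and put $D(\lambda)=\|q(\lambda)-f\|$. Suppose there are $c_0>0$ and a nonincreasing function $\epsilon(\lambda)\to0$ such that, for all large $\lambda$, we have $\epsilon(\lambda)\ge\lambda^{-1/2}\ln^2\lambda$ and*

$$\min_{[\lambda,\lambda+2]}D\le\epsilon(\lambda),\tag{7}$$

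$$\max_{|\theta|\le\sqrt\lambda}\langle q(\lambda)-f,\omega(\theta)\rangle\ge c_0D(\lambda)-\epsilon(\lambda).\tag{8}$$

*Then for every $T>0$ the model (5) satisfies $\mathbb EL_f(w(t))=O(\epsilon(\Lambda/2)^2)$, where $\Lambda\sim2T\ln t/\ln\ln t$ solves $3\Lambda+R(\Lambda)^2/(2T)=\ln t$.*

Condition (7) says that good candidates occur regularly. Condition (8) says that the rims detect bad ones.

*Proof of Theorem 4.* Let $\omega$ be a smooth Lipschitz curve that is dense in the unit sphere. The functions $N_n(y)=\max_{|\theta|\le\sqrt n}\langle y,\omega(\theta)\rangle$ are 1-Lipschitz and increase to $\|y\|$. They therefore converge uniformly on compact sets.

Let $y_1,y_2,\ldots$ be dense in $\mathcal H$. Let $\gamma_l:[0,1]\to\mathcal H$ be a smooth loop through $y_1,\ldots,y_l$ that vanishes near the endpoints, with $\gamma_0\equiv0$. Choose $l=l(n)$ nondecreasing and tending to infinity so slowly that:

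- $\|\gamma_l\|\le\ln n$ and $\|\gamma_l'\|\le\ln n$;
- $N_n(y-y')\ge\|y-y'\|-\frac1{l+1}$ for all points $y,y'$ of $\gamma_l$.

Put $q(n+r)=\gamma_{l(n)}(r)$ for integers $n\ge2$ and $r\in[0,1]$. Then (6) holds.

Given $f$, the numbers $\delta_n=\min_{i\le l(n)}\|f-y_i\|$ decrease to zero. Comparing $f$ with the nearest of these $y_i$ gives (7) and (8) with $c_0=1$ and

$$\epsilon(\lambda)=2\delta_n+\tfrac1{l(n)+1}+\lambda^{-1/2}\ln^2\lambda,\qquad n=\lfloor\lambda\rfloor.$$

Proposition 6 now applies. ∎

Theorem 5 needs a different mechanism, because on a line the process cannot go around a bad candidate. We therefore make good candidates *hard to leave*. The candidates $q_j$ occupy consecutive intervals of length $j!$. The interval of $q_j$ is followed by a barrier with output $-K_jq_j$, where $K_j\to\infty$. The height of this barrier contains the term $K_j\langle q_j,f\rangle$. Its width is tuned to complete the square, so that the time needed to cross it contains the factor $\exp(-K_j\|q_j-f\|^2/(2T))$. This tuning is where the value of $T$ is used.

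## 5 A model expressible by elementary functions

In finite dimension both curves can be written in closed form. As in the universal formulas cited in the introduction, sines of very different frequencies supply a dense set of candidates.

**Theorem 7.** *Let $\mathcal H=\mathbb R^d$ with $2\le d<\infty$. Define $\Phi$ by (5) with*

$$q_i(\lambda)=\ln\lambda\cdot\sin(\lambda^{i+1}),\qquad i=1,\ldots,d,$$

$$\omega=v/\|v\|,\qquad v(\theta)=(\cos\theta,\sin\theta,\sin2\theta,\ldots,\sin(d-1)\theta).$$

*Then $\Phi$ is elementary, real analytic and globally Lipschitz. For every target $f$, every $T>0$ and every initial point,*

$$\mathbb EL_f(w(t))=O\Big(\frac{(\ln\ln t)^5}{\ln t}\Big),$$

*where the implied constant may depend on $d$, $f$, $T$ and $w(0)$.*

*Proof.* Since $\|v\|\ge1$, the model is analytic and (6) holds. We verify (7) and (8) with $\epsilon(\lambda)=\lambda^{-1/2}\ln^2\lambda$.

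For a unit vector $y$, the function $\langle y,v(\theta)\rangle$ is a nonzero trigonometric polynomial with mean zero, so it takes a positive value. By compactness, $\max_{|\theta|\le\pi}\langle y,\omega(\theta)\rangle\ge c_0>0$ uniformly in $y$. This gives (8).

For (7), let $\ln\lambda>\|f\|$ and put $\mu_0=\lambda$. Let $\mu_i$ be the first point $\ge\mu_{i-1}$ at which $q_i=f_i$. It is reached within one period of the sine, so $\mu_i-\mu_{i-1}\le2\pi\lambda^{-i}$. Hence $\mu_d-\mu_i=O(\lambda^{-i-1})$, while $|q_i'|=O(\lambda^i\ln\lambda)$. It follows that $D(\mu_d)=O(\lambda^{-1}\ln\lambda)$, which gives (7).

Proposition 6 yields the bound $O(\Lambda^{-1}\ln^4\Lambda)$, as claimed. ∎

Sines with unbounded arguments cannot be avoided in such a formula. At every temperature, $F_{\Phi,T}$ lies in the closure of the image of $\Phi$. For $W<d$ and elementary models without such sines, this closure is a null set (Yarotsky, 2024, Theorems 7 and 8).

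## 6 Discussion

**Main takeaways.** The restrictions on underparameterized GF are specific to zero temperature. With any positive amount of noise, Theorem 1 can be freed of the prior, the exceptional set, the fixed initialization and the finite dimension. With a known amount, it can also be freed of the second parameter.

Yarotsky's topological argument relies on the loss being monotone along trajectories. Theorem 2 shows that under noise, successful learning must break this monotonicity by unbounded amounts. Theorem 3 shows that it must also be very slow, so our models establish a possibility and are not practical methods.

**Open questions.**

*The exact rate.* For Lipschitz models with $W\ge2$ and targets in $\mathbb R^d$, Theorems 3 and 7 place the best power of $1/\ln t$ between 1 and 2. We have not determined it, and it may depend on $W$.

*One parameter and unknown temperature.* We do not know whether a single one-parameter model can learn all targets at all temperatures.

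*Other noise.* Our proofs use the reversibility of (1). They do not cover the minibatch noise of stochastic gradient descent.

## A The accessible mass

Both remaining proofs use test functions, as in the potential-theoretic approach to metastability (Bovier et al., 2004). Let $w(0)$ have a bounded, compactly supported density $u_0$ with respect to $m$. By (S1), $w(t)$ has density $u_t=e^{-tA}u_0$. Define $M(t)$ as the largest constant such that

$$M(t)\,\big(\mathbb E\phi(w(0))\big)^2\le\|\phi\|_m^2+t\mathcal E(\phi)\qquad\text{for all }\phi\in C_c^\infty.$$

Informally, $M(t)$ is the Gibbs mass that the process can reach by time $t$.

**Lemma 8.**

*(a) For $\psi\in L^2(m)$, we have $\mathbb E\psi(w(t))\le\|\psi\|_m/\sqrt{M(t)}$.*

*(b) If $\psi$ is Lipschitz, compactly supported and zero on the support of $u_0$, then $\mathbb E\psi(w(t))\le\sqrt{2t\mathcal E(\psi)/M(t)}$.*

*(c) We have $\mathcal E(u_t)\le1/(tM(t))$.*

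*Proof.* By duality, $1/M(t)=\langle u_0,(1+tA)^{-1}u_0\rangle_m$. For $y>0$,

$$e^{-2y}\le\frac1{1+y},\qquad\frac{(1-e^{-y})^2}{y}\le\frac2{1+y},\qquad ye^{-2y}\le\frac1{1+y}.$$

By the spectral theorem, the first inequality gives $\|u_t\|_m^2\le1/M(t)$ and hence (a). The third gives (c). For (b), write

$$\mathbb E\psi(w(t))=\langle\psi,u_t-u_0\rangle_m=-\big\langle(tA)^{1/2}\psi,\ (tA)^{-1/2}(1-e^{-tA})u_0\big\rangle_m$$

and apply Cauchy–Schwarz with the second inequality. ∎

## B Proof of Proposition 6

Write $L=L_f$. Constants $c,C>0$ may depend on $f$, $T$ and the model, and $t$ is assumed large.

**Coordinates and cells.** The map $w\mapsto z$ is a diffeomorphism of the plane. Both singular values of its differential are comparable to $e^{-2\lambda}$. Hence

$$dm\asymp e^{4\lambda-L/T}dz,\qquad|\nabla_w\phi|^2dm\asymp|\nabla_z\phi|^2e^{-L/T}dz.\tag{9}$$

We work in the $z$-plane, divided into cells $Q_j=2\pi j+[-\pi,\pi]^2$, $j\in\mathbb Z^2$. Let $\lambda_j,R_j,D_j,\epsilon_j$ be the values at the centre of $Q_j$. Since $|z|^2=2\sinh(4\lambda-8)$, there are $O(e^{4\lambda})$ cells with $\lambda_j\le\lambda$, and $|\lambda-\lambda_j|\le Ce^{-2\lambda_j}$ on $Q_j$.

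Put $s=\cos z_1+\cos z_2-1$. From now on, $x$ denotes $e^{\lambda_j}s$ on $Q_j$. By (6), freezing $\lambda$ at $\lambda_j$ changes $\Phi$ by $O(\lambda_j^Ce^{-\lambda_j})$. So on $Q_j$

$$L=\ell_j(x)+O(e^{-\lambda_j/2}),\qquad\ell_j(x)=\tfrac12\|q(\lambda_j)-f+R_j\sigma(x)\omega(\lambda_jx)\|^2.$$

We will use the following facts.

- We have $\frac12(R_j\sigma-D_j)^2\le\ell_j\le\frac12(R_j\sigma+D_j)^2$ and $D_j\le C\ln\lambda_j$. In particular, $L\le C\lambda_j^2$ on $Q_j$.
- The profile satisfies $\sigma\ge1/4$ for $x\le1$, $\sigma\le3/4$ for $|x|\ge1$, and $\sigma\le Ce^{-2x}$. Near zero, $\sigma=1-O(x^2)$.
- The function $s$ has no critical values in $[-\frac12,\frac12]$. So for an interval $I\subset[-\frac12,\frac12]$, the set $\{s\in I\}\cap Q_j$ has area $O(|I|)$.

We call $\{x>1\}\cap Q_j$ the $j$-th *crater*. It consists of the *slope* $1<x<\lambda_j$ and the *floor* $x\ge\lambda_j$.

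**Scales.** Let $\Theta(\lambda)=3\lambda+R(\lambda)^2/(2T)$, so that $\Theta(\Lambda)=\ln t$. Abbreviate

$$R=R(\Lambda),\qquad\epsilon=\epsilon(\Lambda/2),\qquad h=R\epsilon/\ln\Lambda.$$

Then $h\ge c\ln^{3/2}\Lambda$, $h=o(\sqrt\Lambda)$ and $e^\Lambda=t^{o(1)}$. On $[\Lambda/2,2\Lambda]$ we have $\Theta'\asymp\ln\Lambda$, $R(\lambda)\asymp R$ and $\epsilon(\lambda)\le\epsilon$.

Let $S=[-\frac12,\frac12]^2$. By (S2) we may take $z(0)$ uniform on $(\pi,\pi)+S$.

**The accessible mass is large.** We show that, for some constant $C_1\ge1$,

$$M(t)\ge e^{8\Lambda-C_1h}.\tag{10}$$

Let $\bar\phi(p)$ denote the average of $\phi$ over $p+S$. For an axis-parallel segment $[p,p']$ and $P=[p,p']+S$, we have $|\bar\phi(p)-\bar\phi(p')|\le\int_P|\nabla_z\phi|\,dz$. By (9) and Cauchy–Schwarz,

$$|\bar\phi(p)-\bar\phi(p')|^2\le C\,\mathcal E_P(\phi)\int_Pe^{L/T}dz,\tag{11}$$

where $\mathcal E_P$ is the part of the energy in $P$.

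Let $C_0$ be a large constant. By (6) and (7), the interval $[\Lambda-C_0h-3,\Lambda-C_0h]$ contains a subinterval of length $\Lambda^{-k-1}$ on which $D\le2\epsilon$. Let $J$ be the set of $j$ with $\lambda_j$ in this subinterval. The corresponding annulus has width tending to infinity, so $|J|\ge c\Lambda^{-k-1}e^{4\Lambda-4C_0h}$. For $j\in J$,

$$3\lambda_j+\frac{(R_j+D_j)^2}{2T}\le\Theta(\lambda_j)+CR\epsilon\le\ln t-(cC_0-C)h\ln\Lambda,\tag{12}$$

with $c,C$ independent of $C_0$. Fix $C_0$ so that the right side is at most $\ln t$.

In any cell with $\lambda_j\le\Lambda$, the points with $|x|\ge1$ have $L\le R^2/3$, and hence $e^{L/T}\le t^{2/3}$. For $j\in J$, put $p_j=2\pi j+(\pi,0)$ and $P_j=[2\pi j,p_j]+S$. The part of $P_j$ with $|x|<1$ lies in $Q_j$ and has area $O(e^{-\lambda_j})$. By (12),

$$\int_{P_j}e^{L/T}dz\le Cte^{-4\lambda_j}+Ct^{2/3}\le Cte^{-4\lambda_j}.$$

The square $2\pi j+S$ lies in the floor, where $L\le C$. So (9) and (11) give

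$$\bar\phi(p_j)^2\le Ce^{-4\lambda_j}\Big(\int_{P_j}\phi^2dm+t\mathcal E_{P_j}(\phi)\Big).$$

The rectangles $P_j$ are disjoint. For some $j\in J$, the bracket is therefore at most $|J|^{-1}(\|\phi\|_m^2+t\mathcal E(\phi))$.

Join $(\pi,\pi)$ to this $p_j$ by a horizontal and a vertical segment along cell boundaries. Their total length is $O(e^{2\Lambda})$, and $x\le-1$ on their $S$-neighbourhoods. By (11),

$$|\bar\phi(\pi,\pi)-\bar\phi(p_j)|^2\le Ce^{2\Lambda}t^{2/3}\mathcal E(\phi)\le e^{-8\Lambda}t\mathcal E(\phi).$$

Since $\mathbb E\phi(w(0))=\bar\phi(\pi,\pi)$, we obtain $1/M(t)\le C\Lambda^{k+1}e^{-8\Lambda+8C_0h}$. This proves (10) with $C_1=8C_0+1$.

**Regions of small mass.** Let $Z$ be the union of three sets:

1. the complement of all craters;
2. the craters with $\lambda_j\le\Lambda-C_1h$;
3. the slopes with $\lambda_j\le1.1\Lambda$.

We bound $\int_ZL^2dm$. On the first set $L\ge R_j^2/40-C$, so its contribution is at most $C\sum_j\lambda_j^4e^{4\lambda_j-R_j^2/(40T)}<\infty$. On the other two we use $L^2e^{-L/T}\le C$. Their contributions are $O(e^{8\Lambda-8C_1h})$ and $O(\Lambda e^{7.7\Lambda})$. Lemma 8(a) and (10) give

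$$\mathbb E[L\mathbf 1_Z(w(t))]\le Ce^{-h}.\tag{13}$$

**Craters with high rims.** Let $\lambda_j$ be large. Take $\theta$ attaining the maximum in (8) at $\lambda_j$, and put $x_j=\theta/\lambda_j$. Then $|x_j|\le\lambda_j^{-1/2}$, so $R_j(1-\sigma(x_j))\le\epsilon_j$. Projecting onto $\omega(\theta)$ gives $\sqrt{2\ell_j(x_j)}\ge R_j+c_0D_j-2\epsilon_j$. Since $|\ell_j'|\le C\lambda_j^3$, it follows that

$$L\ge\tfrac12R_j^2+R_j(c_0D_j-2\epsilon_j)-C\qquad\text{for }x\in[x_j,x_j+\lambda_j^{-3}].$$

On $Q_j$, let $\chi_j$ be 0 for $x$ below this interval, 1 for $x$ above it, and linear in between. Extend it by zero. It is Lipschitz, equals 1 on the crater, and vanishes on the initial square. Its gradient is $O(\lambda_j^3e^{\lambda_j})$ and is supported on a set of area $O(\lambda_j^{-3}e^{-\lambda_j})$. Therefore

$$t\mathcal E(\chi_j)\le C\lambda_j^3\exp\Big(4\lambda_j+\Theta(\Lambda)-\Theta(\lambda_j)-\frac{R_j(c_0D_j-2\epsilon_j)}{T}\Big).\tag{14}$$

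Call a crater *closed* if it is of one of the two kinds below. For each kind we bound the sum of $\lambda_j^4\,t\mathcal E(\chi_j)$.

- *Remote craters: $\lambda_j>1.1\Lambda$.* Since $\Theta(\lambda)/\lambda$ increases, $\Theta(\Lambda)-\Theta(\lambda_j)\le-\Theta(\lambda_j)/11$. As $\Theta(\lambda)\asymp\lambda\ln\lambda$, the sum over these craters is $O(1)$.
- *Bad craters: $\Lambda-C_1h<\lambda_j\le1.1\Lambda$ and $D_j>C_2\epsilon$.* The function $8\lambda-\Theta(\lambda)$ decreases for large $\lambda$. So the exponent in (14) is at most
$$-4\lambda_j+8\Lambda+\big(CC_1-c(c_0C_2-2)\big)h\ln\Lambda.$$
Fix $C_2$ so large that the coefficient of $h\ln\Lambda$ is at most $-1$. Since $\sum_{\lambda_j\le1.1\Lambda}e^{-4\lambda_j}=O(\Lambda)$, the sum over these craters is $O(\Lambda^8e^{8\Lambda-h\ln\Lambda})$.

On the union $Z'$ of the closed craters, $L\le C\sum_{j\text{ closed}}\lambda_j^2\chi_j$. The $\chi_j$ have disjoint supports. Applying Lemma 8(b) to finite partial sums and using (10), we get

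$$\mathbb E[L\mathbf 1_{Z'}(w(t))]\le Ce^{-h}.\tag{15}$$

**Conclusion.** Every point outside $Z\cup Z'$ lies on a floor with $\lambda_j>\Lambda-C_1h$ and $D_j\le C_2\epsilon$. There $L\le C\epsilon^2$. Since $e^{-h}\le\epsilon^2$, the bounds (13) and (15) give $\mathbb EL(w(t))\le C\epsilon^2$. ∎

## C Proof of Theorem 5

**Construction.** Put $\beta=1/(2T)$. Choose candidates $q_j\in\mathcal H$ such that $1/\ln j\le\|q_j\|\le(\ln j)^{1/4}$ for large $j$, and

$$\min_{n\le j\le n+\ln n}\|q_j-f\|\to0\quad\text{as }n\to\infty,\text{ for every }f\in\mathcal H.\tag{16}$$

To obtain them, cycle through the first $l$ terms of a dense sequence of nonzero vectors, and let $l$ grow slowly enough. Set

$$K_j=j^{1/3},\qquad b_j=j!\,\exp\big(K_j-\beta(K_j^2+K_j)\|q_j\|^2\big).$$

For some $j_0$ we have $j\le b_j\le j!\,e^{-\sqrt j}$ whenever $j\ge j_0$.

Divide $[0,\infty)$ into consecutive intervals $I_{j_0},J_{j_0},I_{j_0+1},J_{j_0+1},\ldots$, with $|I_j|=j!$ and $|J_j|=3b_j$. Let $\Phi=q_j$ on $I_j$, and $\Phi=-K_jq_j$ on the middle third of $J_j$. On the other two thirds, interpolate along straight segments using a fixed smooth step function. Extend $\Phi$ evenly. It is smooth, and it is Lipschitz because $b_j\ge j$.

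**Resistances.** Fix $f$, and write $L=L_f$ and $D_j=\|q_j-f\|$. Note that $e^{\beta D_j^2}\le C\sqrt j$, and that $L\le Cj$ on $I_j\cup J_j$. Call $\int_Ie^{L/T}dw$ the *resistance* of an interval $I$.

Let $r_j$ be the resistance of the middle third of $J_j$. Using $2\langle q_j,f\rangle=\|q_j\|^2+\|f\|^2-D_j^2$, we find

$$j!\,r_j=e^{\Theta_j-\beta K_jD_j^2},\qquad\Theta_j=2\ln j!+K_j+\beta(K_j+1)\|f\|^2.\tag{17}$$

Let $\rho_j$ be the resistance of $I_j\cup J_j\cup I_{j+1}$. The loss is convex along segments in $\mathcal H$, so $\rho_j\le3r_j+Cj^2j!$. Thus

$$j!\,\rho_j\le Ce^{\Theta_j}\big(e^{-\beta K_jD_j^2}+j^2e^{-K_j}\big).\tag{18}$$

**The accessible mass.** By (S2) we may take $w(0)$ uniform on $[-1,1]$. For large $t$, define $n$ by $\Theta_n\le\ln t<\Theta_{n+1}$, and put $K=K_n$. By (18), $\sum_{j<n}\rho_j\le Cnt/n!$. Cauchy–Schwarz gives

$$\max_{[-1,1]}\phi^2\le\frac2{n!}\int_{I_n}\phi^2dw+C\mathcal E(\phi)\sum_{j<n}\rho_j\le\frac{Cn}{n!}\big(\|\phi\|_m^2+t\mathcal E(\phi)\big).$$

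Hence $M(t)\ge n!\,e^{-o(K)}$.

**The relevant indices.** Fix $\epsilon>0$. Put $\delta=\frac14\min(\beta\epsilon^2,1)$ and $N=\lfloor\delta K/\ln n\rfloor$. By (16), there is an index $k=n+N+O(\ln n)$ with $D_k=o(1)$. Uniformly for $n-N\le j\le k$,

$$K_j=K+o(1),\qquad\ln\frac{j!}{n!}=(j-n)\ln n+o(K),\qquad\Theta_j=\ln t+2(j-n)\ln n+o(K).$$

At the two ends of this range, $(j-n)\ln n=\pm\delta K+o(K)$. By symmetry it suffices to consider $w\ge0$. We show that three regions contribute $o(1)$ to $\mathbb EL(w(t))$.

*1. The intervals $I_j$ with $j<n-N$, and $J_j$ with $j\le k$.* Their total length is at most

$$2(n-N)!+3k\cdot k!\,e^{-\sqrt k}\le n!\,e^{-\delta K+o(K)}.$$

Since $L^2e^{-L/T}\le C$, Lemma 8(a) bounds their contribution by $e^{-\delta K/2+o(K)}$.

*2. Everything to the right of $J_k$.* If $I\subset[1,\infty)$ has resistance $r$, then

$$\mathbb P(w(t)\text{ is to the right of }I)\le C\sqrt{t/(rM(t))}.$$

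To see this, apply Lemma 8(b) to a function that rises from 0 to 1 on $I$ with derivative $e^{L/T}/r$. Let it return linearly to 0 over a remote interval, whose distance and length tend to infinity. Its energy then tends to $T/r$.

First take $I$ to be the middle third of $J_k$. By (17), $r_kM(t)/t\ge e^{\delta K-o(K)}$. So the sets $I_j\cup J_j$ with $k<j\le2n$ contribute at most $Cn\,e^{-\delta K/2+o(K)}=o(1)$.

For $j>2n$ take $I=I_{j-1}$, whose resistance is at least $(j-1)!$. Since $t/M(t)\le n!\,e^{O(K)}$, these sets contribute at most

$$C\sum_{j>2n}j\sqrt{n!\,e^{O(K)}/(j-1)!}=o(1).$$

*3. The intervals $I_j$ with $n-N\le j\le k$ and $D_j>\epsilon$.* Put $\pi_j=\mathbb P(w(t)\in I_j)$. By Lemma 8(c) and Cauchy–Schwarz, the oscillation of $u_t$ over $I_j\cup J_j\cup I_{j+1}$ is at most $C\sqrt{\rho_j/(tM(t))}$. Therefore

$$\pi_j\le\frac{m(I_j)}{m(I_{j+1})}\,\pi_{j+1}+C\Big(\frac{j!}{M(t)}\cdot\frac{j!\,\rho_j}{t}\Big)^{1/2}.$$

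The ratio of masses is $O(n^{-1/2})$. Also $j!/M(t)\le e^{\delta K+o(K)}$, and (18) gives $j!\,\rho_j/t\le e^{2\delta K-4\delta K+o(K)}$. On these intervals $L\le C\ln n$. Summing over $j$, their contribution is at most

$$C\ln n\,\big(n^{-1/2}+ne^{-\delta K/2+o(K)}\big)=o(1).$$

**Conclusion.** What remains are intervals $I_j$ with $D_j\le\epsilon$, on which $L\le\epsilon^2/2$. Thus $\limsup_t\mathbb EL(w(t))\le\epsilon^2/2$. Since $\epsilon$ is arbitrary, $f\in F_{\Phi,T}$. ∎
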